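# MARGINAL CONFIDENCE CALIBRATION UNDER LABEL SHIFT: ZERO ERROR WITH KNOWN CLASS-CONDITIONALS, EXPONENTIALLY SMALL ERROR WITHOUT THEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibration methods for label shift estimate some feature of the target domain, and their calibration error inherits the estimation error. This paper shows that it need not. We study the confidence of the predicted class and allow predictions to be randomized. As in conformal prediction, probabilities are taken over the data as well as the test point.

When the class-conditional distributions are known and linearly independent, we construct a procedure that uses $n$ unlabeled target points and is perfectly calibrated for every $n$ and every target label distribution. When these distributions also have the same null sets, we determine how informative perfect calibration can be. The confidence can never exceed an explicit ceiling. At all rejection thresholds simultaneously, our procedure approaches the utility of an oracle that knows the target label distribution and respects this ceiling.

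When the class-conditionals are unknown, a second procedure has calibration error at most $\delta$ under every label shift. For a fixed number of classes and a fixed bound on the inverse confusion matrix, it comes within $\varepsilon$ of the utility of a classifier's true $B$-bin calibration curve. It needs $O(B\varepsilon^{-2}\log(B/(\varepsilon\delta)))$ target points and as many source points per class. Two-class lower bounds show that this dependence on $\varepsilon$ and $\delta$ is optimal for $\delta\le\varepsilon^4$.

## 1 INTRODUCTION

A classifier is calibrated if its predictions with confidence $s$ are correct with probability $s$. A change in class proportions generally destroys this property, and target labels are rarely available to restore it. The standard remedy estimates the new proportions from unlabeled data and reweights (Podkopaev & Ramdas, 2021; Sun et al., 2023; Popordanoska et al., 2024).

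The paper that introduced Target Label-Free Confidence Calibration (TLFCC; Anonymous, n.d.) objects that this remedy passes estimation error into the confidence. It suggests that calibrating only the *predicted class* offers a way around the target label distribution. However, TLFCC is itself a plug-in estimator, with a stated error of order $n^{-1/2}$. Its central identity can also fail with three or more classes (Appendix A).

The underlying question therefore remains. Can a finite unlabeled sample be used to adapt to the target domain while contributing no calibration error at all? We show that it can, for predicted-class confidence that is randomized and calibrated marginally over the data. The contributions are as follows.

- **Perfect calibration.** For known, linearly independent class-conditionals, one procedure has zero calibration error at every sample size and under every label shift. Estimation error only lowers its utility, by a vanishing amount (Theorem 2).
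- **Its exact asymptotic price.** If the class-conditionals also share their null sets, the only price is a ceiling on the confidence. The unrestricted oracle can be approached uniformly if and only if the ceiling is one (Theorem 1 and Corollary 1).
- **Unknown class-conditionals.** Calibration error $\delta$ is attainable with no assumption beyond label shift. With a well-conditioned confusion matrix, the sample size needed for near-oracle utility grows only as $\log(1/\delta)$ (Theorem 3).
- **Lower bounds.** Both sample complexities are tight for two classes in the small-error regime (Theorem 4). Three natural strengthenings of the perfect calibration guarantee are impossible in general (Theorem 5).

## 2 BACKGROUND AND RELATED WORK

There are $K\ge2$ classes. The input $X$ has law $P_k$ in class $k$, with expectation $E_k$. In the target domain, $Y$ has an unknown distribution $q$ in the closed probability simplex. We write $e_k$ for the $k$-th unit vector.

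A *rule* maps an input, possibly at random, to a label $\hat Y$ and a confidence $\hat S\in[0,1]$. Put $H=\mathbf 1\{\hat Y=Y\}$. A *procedure* maps data to a rule. Unless stated otherwise, the data are $n$ independent unlabeled target inputs. The expectation $\mathbb E_q$ covers the data, a fresh target pair $(X,Y)$ and all randomization.

### 2.1 Confidence Calibration

**Definition 1. (Marginal Calibration Error)** *The calibration error of a procedure is*

$$\mathrm{CE}(q)=\mathbb E_q\big|\mathbb E_q[H\mid\hat S]-\hat S\big|=\sup_{|\phi|\le1}\mathbb E_q[(H-\hat S)\phi(\hat S)].\tag{1}$$

*The procedure is perfectly calibrated if $\mathrm{CE}(q)=0$ for every $q$.*

Averaging over the data does not by itself remove estimation error. If a fixed classifier reports an estimate of its accuracy, then Eq. 1 equals the mean absolute error of that estimate.

Calibration alone is easy. The *blind guess*, a uniform label with confidence $1/K$, is perfectly calibrated. We therefore also measure usefulness.

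**Definition 2. (Utility)** *At a threshold $t\in[0,1]$, the utility is* $U_t(q)=\mathbb E_q[(H-t)\mathbf 1\{\hat S>t\}]$.

Suppose that errors cost $1$ and that predictions with $\hat S\le t$ are deferred at cost $1-t$. The risk is then $1-t-U_t(q)$ (Chow, 1970). When $\hat S>0$, $U_0$ is the accuracy.

Let $c_q(x)$ be the largest posterior class probability under $q$. For real $t$, put

$$F_t(q)=\mathbb E_q(c_q(X)-t)_+.$$

This is the utility of the oracle that knows $q$. Any event $\mathcal A$ determined by the data, $X$ and the randomization satisfies

$$\mathbb E_q[(H-t)\mathbf 1_{\mathcal A}]\le F_t(q).\tag{2}$$

Without shift, Venn predictors achieve exact marginal calibration, but they return several probabilities and the calibrated one is unknown (Vovk et al., 2005). Our procedures return one number.

### 2.2 Confidence Calibration Under Label Shift

Label shift means that the source and target domains share $P_1,\dots,P_K$. Each result states which of the following conditions it needs.

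- **(I)** The measures $P_1,\dots,P_K$ are linearly independent.
- **(S)** The measures $P_1,\dots,P_K$ have the same null sets.

Condition (I) says that $q$ is identifiable. It is weaker than invertibility of a confusion matrix. It provides a map $g$ into $\mathbb R^K$ and a constant $\kappa\ge1$ with

$$E_k\,g(X)=e_k,\qquad \textstyle\sum_j g_j(x)=1,\qquad \|g(x)\|_\infty\le\kappa.\tag{3}$$

Appendix A constructs $g$. Such unbiased estimators go back to Robbins (1951) and underlie the method of Lipton et al. (2018).

The calibration bounds of Podkopaev & Ramdas (2021) and Sun et al. (2023) contain the error of the estimated label weights. That term decays polynomially and remains even with unlimited source data. Li et al. (2026) use confidence regions for the weights to obtain conservative prediction sets.

The closest exact results come from conditional frequentist inference (Kiefer, 1977; Brown, 1978; Berger et al., 1994). These works construct confidence statements that are exact under each of two hypotheses, and hence under every prior. Grünwald (2023) observes that the accompanying decision rule can be poor. Theorem 5(b) shows that, under (S), rules calibrated within every class stay a constant distance from the oracle in the worst case.

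## 3 METHOD

This section first identifies what perfect calibration must give up. It then shows that nothing else is lost asymptotically, and finally treats unknown class-conditionals.

### 3.1 Calibration Ceiling

Define

$$\gamma(s)=\min_q F_s(q),\qquad s^*=\min\{s\in[0,1]:\gamma(s)=0\}.$$

Both minima exist by continuity. Thus $s<s^*$ means that every label distribution leaves some inputs with posterior confidence above $s$. The utility of the *oracle capped at $s$* is

$$F_t^s(q)=\inf_{-\infty<r\le t}\frac{s-t}{s-r}F_r(q)\quad(t<s),\qquad F_t^s(q)=0\quad(t\ge s).$$

This oracle pools its most confident predictions until their accuracy falls to $s$. If pooling everything is not enough, it mixes in random labels (Lemma 1 in Appendix B). We have $F^1_t=F_t$.

**Theorem 1. (Ceiling)** *Assume (S). For every $n$, every perfectly calibrated procedure satisfies $\hat S\le s^*$ almost surely, and*

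$$U_t(q)\le F_t^{s^*}(q)\qquad\text{for all }q\text{ and }t\in[0,1].$$

*The proof is in Appendix B.*

**Remark on Theorem 1:** For two classes, let $\Lambda_-$ and $\Lambda_+$ be the essential infimum and supremum of $dP_1/dP_2$. Minimizing the largest posterior odds over $q$ gives $s^*/(1-s^*)=\sqrt{\Lambda_+/\Lambda_-}$. An unbounded likelihood ratio therefore gives $s^*=1$.

Excluding extreme shifts does not remove the ceiling. The last expectation in Eq. 1 is a polynomial in $q$, so zero error on an open set of label distributions implies zero error everywhere.

### 3.2 Target Label-Free Perfect Calibration

**Theorem 2. (Known Class-Conditionals)** *Assume that the $P_k$ are known and satisfy (I). Fix $n\ge1$, $s\in(1/K,1]$ and $\delta\in[0,1]$ with $\gamma(s)+\delta>0$. For a universal constant $C$, put*

$$\varepsilon_n=CK^2\kappa^2\sqrt{\frac1n\log\frac{4n}{\gamma(s)+\delta}}.$$

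*For every $q$, Algorithm 1 below has these properties.*

*(a) $\mathrm{CE}(q)\le\delta$. In particular, $s<s^*$ and $\delta=0$ give perfect calibration.*

*(b) $U_t(q)\ge F_t^s(q)-\varepsilon_n$ for all $t\in[0,1]$.*

*(c) With probability at least $1-K/n$, the returned rule, held fixed, has calibration error at most $\varepsilon_n$.*

*The proof is in Appendix C.*

**Corollary 1.** *Assume that the $P_k$ are known and satisfy (I) and (S). There are perfectly calibrated procedures with*

$$\sup_{q,t}|U_t(q)-F_t^{s^*}(q)|\to0\qquad(n\to\infty).$$

*Perfectly calibrated procedures can approach the unrestricted oracle $F_t(q)$ uniformly if and only if $s^*=1$.*

**Remark on Theorem 2:** The quantity $\gamma(s)$ can be tiny, so it matters that it enters through a logarithm. For Gaussian classes with identity covariance and affinely independent means, $\gamma(1-1/n)\ge e^{-O(\log^2n)}$. Perfect calibration then costs $O(\log n/\sqrt n)$ against the unrestricted oracle, uniformly in $q$ and $t$. Appendix D proves this and Corollary 1.

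**Empirical Computation:** Write $\gamma=\gamma(s)$. The algorithm uses three rules whose effect on calibration does not depend on $q$.

- The *blind guess* contributes zero to the last expectation in Eq. 1, on whichever inputs it is used.
- The *seed rule* at level $r\le s$ reports confidence $r$ on selected inputs and guesses blindly elsewhere. It satisfies $E_k[(H-r)\mathbf 1\{\text{selected}\}]=\gamma$ for every $k$ (Lemma 2 in Appendix C).
- The *padding rule* at level $r$ reports confidence $r$ and predicts $k$ with probability $(\kappa-g_k(x))/(K\kappa-1)$. In every class its accuracy is

$$\beta=\frac{\kappa-1}{K\kappa-1}\le\frac1K-\frac1{2K\kappa}.\tag{4}$$

**Algorithm 1.** Set

$$L=\log\frac{4n}{\gamma+\delta},\qquad m=2\lfloor n/4\rfloor,\qquad \lambda=\sqrt{32L/m},\qquad \eta=21K^2\kappa^2\lambda.$$

If $m=0$ or $\lambda>1/9$, return the blind guess. Otherwise proceed as follows.

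1. **Pilot.** Average $g$ over $m$ target points. Let $\hat q$ be the nearest element of a fixed finite $\kappa\lambda$-net of the simplex, with distances in the sup norm.

2. **Bins.** Take the oracle for $\hat q$ capped at $s$, and call its label $h$. Divide its confidence into $n$ bins of width $1/n$. For each bin $b$, define vectors $a_b,w_b$ and a scalar $v_b$ by
$$a_{bk}=P_k(h=k,\ \text{bin }b),\qquad w_{bk}=P_k(\text{bin }b),\qquad v_b=\|w_b\|_1.$$
If $\hat q\cdot w_b>0$, put $s_b=(\hat q\cdot a_b-4\kappa\lambda v_b)/(\hat q\cdot w_b)$. Call $b$ *active* if $s_b$ is defined and exceeds $1/K$. For active bins, put $G_b=a_b-s_bw_b$.

3. **Betting.** Take $m$ new target points $X_1,\dots,X_m$. For each active bin, put $z_i=g(X_i)\cdot G_b/(\kappa v_b)$ and $V_0=\lambda(\gamma+\delta)$. Iterate
$$\alpha_i=\min\Big\{\lambda V_{i-1},\ \frac2m,\ 1-\sum_{j<i}\alpha_j\Big\}\mathbf 1\{V_{i-1}\le9\lambda\},\qquad V_i=V_{i-1}+\alpha_iz_i.$$
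Record the total stake $u_b=\sum_i\alpha_i$ and the final wealth $W_b=\kappa v_bV_m$.

4. **Output.** Mix the following rules, dividing each weight by $1+\eta$. Give the remaining probability to the blind guess.
   - The *main rule* has weight $1$. In an active bin $b$, it outputs $(h,s_b)$ with probability $u_b$. In all other cases it guesses blindly.
   - For each active $b$, the seed rule at level $s_b$ has weight $\kappa\lambda v_b$.
   - For each active $b$, the padding rule at level $s_b$ has weight $W_b/(s_b-\beta)$.

Proportional betting is due to Kelly (1956), and Waudby-Smith & Ramdas (2024) develop it for bounded means. Spending only accumulated wealth resembles alpha-investing (Foster & Stine, 2008). Randomizing to use up a surplus is familiar from smoothed conformal prediction (Vovk et al., 2005). The new step is to use the total stake as the probability of issuing a prediction, so that the final wealth is an unbiased estimate of the surplus to be cancelled.

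The calibration guarantee also extends beyond the model.

**Proposition 1.** *Run Algorithm 1 with $\delta=0$ under the assumptions of Theorem 2.*

*(a) Fix any labels $y_1,\dots,y_{n+1}$ and draw independent inputs $X_i\sim P_{y_i}$. Predict each point using the other $n$ inputs, in random order, as data. Then $\mathbb E\sum_i(H_i-\hat S_i)\phi(\hat S_i)=0$ for every bounded $\phi$.*

*(b) If the true target class-conditionals are $P_k'$, the calibration error is at most $(1+K\kappa)\sum_kq_k\|P_k'-P_k\|_1$, for every $n$.*

*The proof is in Appendix D.*

### 3.3 Theoretical Guarantee with Finite Source Data

Now take the setting of TLFCC. A classifier $h$ and a partition of the inputs into $B$ bins are given, and the $P_k$ are unknown. Let $T_{jk}=P_k(h=j)$ be the confusion matrix. Let $\bar c_q(X)$ be the target accuracy of $h$ in the bin containing $X$. This is the true binned calibration curve.

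**Theorem 3. (Unknown Class-Conditionals)** *Fix $\kappa\ge1$ and $\delta\in(0,1]$. There is a procedure, using $n$ unlabeled target points and $n$ labeled source points per class, with these properties.*

*(a) $\mathrm{CE}(q)\le\delta$ for all $P_1,\dots,P_K$ and all $q$.*

*(b) If $T$ is invertible and the entries of $T^{-1}$ lie in $[-\kappa,\kappa]$, then for all $q$ and $t\in[0,1]$,*

$$U_t(q)\ge\mathbb E_q(\bar c_q(X)-t)_+-C_{K,\kappa}\sqrt{\frac Bn\log\frac{2nB}{\delta}}.$$

*The constant depends only on $K$ and $\kappa$. The construction and proof are in Appendix E.*

**Remark on Theorem 3:** TLFCC states a sample size of order $B\varepsilon^{-2}\log(B/\delta)$ for calibration error $\varepsilon$ with failure probability $\delta$. For fixed $K$ and $\kappa$, essentially the same sample size here gives marginal calibration error $\delta$, and $\varepsilon$ affects only utility. At a fixed utility loss, the calibration error is exponentially small in $n$.

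## 4 LOWER BOUNDS

**Theorem 4. (Sample Complexity)** *Let $K=2$, $\kappa=9/4$, $0<\varepsilon\le1/32$ and $\delta\ge0$.*

*(a) For every $\gamma\in[0,1/8]$, there are known $P_1,P_2$ satisfying Eq. 3, with $\gamma(7/8)=\gamma$, for which the following holds. A procedure with $\mathrm{CE}(q)\le\delta$ and $U_t(q)\ge F_t^{7/8}(q)-\varepsilon$ for all $q,t$ needs*

$$n+1\ge\frac1{427\varepsilon^2}\log\frac{\varepsilon^3}{\gamma+\delta},$$

*even if it sees the labels of its $n$ target points.*

*(b) In the setting of Theorem 3 with $B=1$, suppose a procedure has calibration error at most $\delta$ and utility loss at most $\varepsilon$. If it uses $n$ target points and $N$ source points per class, then in the worst case*

$$\min\{n+1,N\}\ge\frac1{427\varepsilon^2}\log\frac{\varepsilon^3}{\delta}.$$

*An infinite right side means that no such procedure exists. The proof is in Appendix F.*

**Remark on Theorem 4:** For these parameters and $0<\gamma+\delta\le\varepsilon^4$, Theorems 2 and 4 give the worst-case sample complexity

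$$\Theta\Big(\varepsilon^{-2}\log\frac1{\gamma+\delta}\Big).$$

Target labels can improve only the constant. Part (b) shows that Theorem 3 cannot be extended to $\delta=0$.

**Theorem 5. (Stronger Guarantees Fail)** *Assume (S), and let $n$ be arbitrary.*

*(a) No procedure satisfies $\mathbb E_q[H\mid\hat Y,\hat S]=\hat S$ for every $q$.*

*(b) Suppose that, for every $q$, the returned rule almost surely has zero calibration error under $q$ when held fixed. Then $U_0(e_1)\le F_0(e_1)-\zeta$, where $\zeta>0$ depends only on $P_1$ and $P_2$.*

*(c) There are two classes and a classifier with invertible confusion matrix such that no procedure keeping that classifier's labels is perfectly calibrated.*

*The proof is in Appendix F.*

## 5 DISCUSSION

**Meaning of the Marginal Guarantee:** Consider a model deployed on many batches, each with its own class proportions. A plug-in method can repeat the same bias in every batch. By Proposition 1(a), the expected discrepancy of Algorithm 1 is zero at each confidence level in each batch, so no bias accumulates. Theorem 2(c) gives the usual kind of guarantee conditional on the data, and Theorem 5(b) shows the cost of making that guarantee exact.

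**Underlying Reason for the Result:** Predicted-class calibration admits rules whose surplus of accuracy over confidence is the same in every class. Such rules can correct a procedure without any knowledge of $q$. Theorem 5(a) rules out the analogous result for the stronger top-label calibration of Gupta & Ramdas (2022). The focus of TLFCC on the predicted class is thus essential.

**Limitations and Future Work:** Zero error requires known class-conditionals. The padding rule deliberately makes poor predictions, with probability at most $\eta$. Replacing it by the blind guess retains the one-sided guarantee $\mathbb E_q[H\mid\hat S]\ge\hat S$ when $\delta=0$. The constants are large, the dependence on $K$, $\kappa$ and $B$ is not shown to be optimal, and we report no experiments. The best attainable utility without (S) remains open.

## 6 CONCLUSION

With known, linearly independent class-conditionals, a randomized procedure can adapt to a finite unlabeled sample while keeping marginal predicted-class calibration exact. When the classes share their null sets, the only asymptotic cost is the ceiling $s^*$. With finite source data and a well-conditioned confusion matrix, exponentially small calibration error is compatible with any fixed positive utility loss.

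## REFERENCES

Naman Agarwal, Brian Bullins, and Elad Hazan. Second-order stochastic optimization for machine learning in linear time. *Journal of Machine Learning Research*, 2017.

Anonymous. Target label-free confidence calibration under label shift. Manuscript under double-blind review, n.d.

James O. Berger, Lawrence D. Brown, and Robert L. Wolpert. A unified conditional frequentist and Bayesian test for fixed and sequential simple hypothesis testing. *Annals of Statistics*, 1994.

Lawrence D. Brown. A contribution to Kiefer's theory of conditional confidence procedures. *Annals of Statistics*, 1978.

C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.

Dean P. Foster and Robert A. Stine. α-investing: A procedure for sequential control of expected false discoveries. *Journal of the Royal Statistical Society B*, 2008.

Peter D. Grünwald. The e-posterior. *Philosophical Transactions of the Royal Society A*, 2023.

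Chirag Gupta and Aaditya Ramdas. Top-label calibration and multiclass-to-binary reductions. In *ICLR*, 2022.

John L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 1956.

Jack Kiefer. Conditional confidence statements and confidence estimators. *Journal of the American Statistical Association*, 1977.

Mushan Li, Kihyun Han, and Yanyuan Ma. From matrix inversion to constraints: Provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802, 2026.

Zachary Lipton, Yu-Xiang Wang, and Alexander Smola. Detecting and correcting for label shift with black box predictors. In *ICML*, 2018.

Aleksandr Podkopaev and Aaditya Ramdas. Distribution-free uncertainty quantification for classification under label shift. In *UAI*, 2021.

Teodora Popordanoska, Gorjan Radevski, Tinne Tuytelaars, and Matthew B. Blaschko. LaSCal: Label-shift calibration without target labels. In *NeurIPS*, 2024.

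Herbert Robbins. Asymptotically subminimax solutions of compound statistical decision problems. In *Second Berkeley Symposium*, 1951.

Zeyu Sun, Dogyoon Song, and Alfred Hero. Minimum-risk recalibration of classifiers. In *NeurIPS*, 2023.

Vladimir Vovk, Alexander Gammerman, and Glenn Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

Ian Waudby-Smith and Aaditya Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*, 2024.

## APPENDIX

### A Label Shift Background

**Construction of $g$.** Let $p_k$ be the density of $P_k$ with respect to $\nu=\sum_jP_j$, chosen so that $p_k\ge0$ and $\sum_kp_k=1$ everywhere. The Gram matrix $M_{jk}=\int p_jp_k\,d\nu=E_kp_j$ is invertible by (I), and its columns sum to one. Hence $g=M^{-1}(p_1,\dots,p_K)^\top$ satisfies Eq. 3.

**The TLFCC identity.** Theorem 2 of Anonymous (n.d.) treats the law of $\hat S$ given $\{Y\ne k,\hat Y=k\}$ as invariant under label shift. For $K\ge3$, this law is a mixture whose weights depend on $q$.

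For example, let label 1 be predicted with probabilities $0.8$, $0.2$ and $0.2$ in classes 1, 2 and 3. Let these predictions have a common high confidence in classes 1 and 2, and a low confidence in class 3. Take a uniform source and $q=(1/2,3/8,1/8)$. At the high confidence, Eq. 3 of that paper gives a target precision of $(0.95-0.5)/(1-0.5)=0.9$ for label 1. The true precision is $0.8$. None of our proofs uses that identity.

### B Proof of Theorem 1

For $r\in[0,1]$, pointwise maximization gives

$$F_r(q)=\max_\pi\sum_kq_kE_k\Big[\pi_k-r\sum_j\pi_j\Big],\tag{5}$$

where $\pi$ ranges over measurable functions $\pi_k\ge0$ with $\sum_k\pi_k\le1$. For $r<0$, we have $F_r=F_0-r$. Thus each $F_r$ is 1-Lipschitz in $q$ for the $\ell_1$ norm. Letting $r\to-\infty$ in the definition of $F_t^s$ also gives $F_t^s\le(s-t)_+$.

**Lemma 1.** *Fix $q$ and $s\in(0,1]$, and let $t\in[0,1]$.*

*(a) If $\mathrm{CE}(q)=0$ and $\hat S\le s$ almost surely, then $U_t(q)\le F_t^s(q)$.*

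*(b) If $s>1/K$, a single rule with these two properties attains equality for all $t$.*

*(c) $|F_t^s(q)-F_t^s(q')|\le\|q-q'\|_1$. Also $F_t^s(q)\ge F_t^{s'}(q)-(s'-s)$ for $s\le s'\le1$.*

*Proof.* (a) Calibration gives $U_t=\mathbb E_q(\hat S-t)_+$, which is zero for $t\ge s$. For $r\le t<s$ and $\hat S\le s$,

$$(\hat S-t)_+\le\frac{s-t}{s-r}(\hat S-r)_+.$$

By calibration and Eq. 2, $\mathbb E_q(\hat S-r)_+\le F_r(q)$. Take the infimum over $r$. Applied to the unrestricted oracle, this also proves $F_t^1=F_t$.

(b) Write $c=c_q(X)$. By (a), it suffices to attain $U_t\ge F_t^s$.

If $\mathbb E_qc\ge s$, mix the Bayes label with a uniform label to get accuracy $s$, and report $s$. Then $U_t=(s-t)_+$. If $c\le s$ almost surely, use the Bayes label and report $c$. Then $U_t=F_t$.

In the remaining case, $\mathbb E_q(c-s)_+>0>\mathbb E_q(c-s)$. So there are $r<s$ and a possibly randomized event $\mathcal P$ with

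$$\{c>r\}\subseteq\mathcal P\subseteq\{c\ge r\},\qquad\mathbb E_q[(c-s)\mathbf 1_{\mathcal P}]=0.$$

Use the Bayes label, and report $s$ on $\mathcal P$ and $c$ elsewhere. This rule is calibrated under $q$. For $t\le r$, it has $U_t=F_t$. For $r<t<s$, it has $U_t=(s-t)\mathbb P_q(\mathcal P)=\frac{s-t}{s-r}F_r$.

(c) The first claim holds because each $F_r$ is 1-Lipschitz and its coefficient is at most one. For the second, let $t<s$. Comparing coefficients gives $F_t^s\ge\frac{s-t}{s'-t}F_t^{s'}$. Now use $F_t^{s'}\le(s'-t)_+$, which also settles the case $t\ge s$. □

*Proof of Theorem 1.* Choose $q^\circ$ with $F_{s^*}(q^\circ)=0$. Calibration and Eq. 2 give $\mathbb E_{q^\circ}(\hat S-s^*)_+=0$. By (S), the law of the $n+1$ inputs has the same null sets for every $q$. Therefore $\hat S\le s^*$ almost surely under every $q$. Apply Lemma 1(a). □

### C Proof of Theorem 2

**Lemma 2. (Seed Rule)** *For $0\le r\le s$, there are functions $\pi_k\ge0$ with $\sum_k\pi_k\le1$ and $E_k[\pi_k-r\sum_j\pi_j]=\gamma(s)$ for every $k$.*

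The seed rule outputs $(k,r)$ with probability $\pi_k(x)$ and otherwise guesses blindly.

*Proof.* If $\gamma=\gamma(s)=0$, take $\pi=0$. Otherwise, let $\mathcal G$ be the set of vectors $(E_k[\pi_k-r\sum_j\pi_j])_k$ as $\pi$ varies. It is convex, and it is compact by weak-* compactness. By Eq. 5, $\max_{G\in\mathcal G}q\cdot G=F_r(q)\ge\gamma$ for every $q$. The minimax theorem gives $G\in\mathcal G$ with all coordinates at least $\gamma$.

Among these vectors, choose one whose largest coordinate is minimal. Suppose some coordinate $G_j$ is smaller than the largest. For each $k$ attaining the largest value, move a small fraction of $\pi_k$ to $\pi_j$. The sum of the functions is unchanged. Each largest coordinate strictly decreases, because $E_k\pi_k\ge G_k>0$. Coordinate $j$ does not decrease, and the others are unchanged.

For a small enough fraction, all coordinates remain at least $\gamma$ and the maximum falls. This is a contradiction, so all coordinates are equal. Scale $\pi$ down to make their common value $\gamma$. □

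**Lemma 3. (Utility of a Bin)** *Consider the rule that outputs $(h,s_b)$ in active bins and guesses blindly in the others. Suppose $d_b\ge0$ and*

$$0\le q\cdot(a_b-s_bw_b)\le d_b\ \ (b\text{ active}),\qquad q\cdot(a_b-w_b/K)\le d_b\ \ (b\text{ inactive}).$$

*Then the contribution of bin $b$ to $U_t(q)$ is nonnegative and at least $(q\cdot(a_b-tw_b))_+-d_b$.*

*Proof.* An active bin with $s_b>t$ contributes $q\cdot(a_b-tw_b)\ge0$. An active bin with $s_b\le t$ contributes zero, and it has $q\cdot(a_b-tw_b)\le d_b$. An inactive bin contributes $(1/K-t)_+\,q\cdot w_b$, and it has $q\cdot(a_b-tw_b)\le(1/K-t)\,q\cdot w_b+d_b$. □

*Proof of Theorem 2.* If the algorithm returns the blind guess at once, then $\varepsilon_n\ge1$ for a suitable $C$, and all claims hold. Assume otherwise. The pilot $\hat q$ takes finitely many values, so no measurable selection is needed. Note that $e^{-L}\le1/(2n)$.

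**Step 1: the mixture is valid for every data set.** We have $\sum_bv_b=K$. The base rule is calibrated under $\hat q$ and capped at $s$, so $s_b\le s$ and the seed rules exist. Since $0\le a_{bk}\le w_{bk}$, we have $\|G_b\|_1\le v_b$ and $|z_i|\le1$.

Because $\alpha_i\le\lambda V_{i-1}$, the wealth stays positive. It starts at $V_0\le2\lambda$ and stops moving once it exceeds $9\lambda$. Hence $V_i\le9\lambda(1+\lambda)\le10\lambda$. It follows that

$$0\le u_b\le1,\qquad 0\le W_b\le10\kappa\lambda v_b.$$

By Eq. 4, the padding weights sum to at most $20K^2\kappa^2\lambda$. The seed weights sum to at most $K\kappa\lambda$. Their total is at most $\eta$.

**Step 2: calibration.** Given all the data, the returned rule satisfies

$$\mathbb E_q[(H-\hat S)\phi(\hat S)\mid\text{data}]=\frac1{1+\eta}\sum_{b\text{ active}}\phi(s_b)\big[u_b\,q\cdot G_b+\kappa\lambda v_b\gamma-W_b\big].\tag{6}$$

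Condition on the pilot, which fixes $s_b$, $G_b$ and $v_b$. The stake $\alpha_i$ is determined before $X_i$ is seen, and $\mathbb E_qg(X_i)=q$. Therefore

$$\mathbb E_q[W_b\mid\text{pilot}]=\kappa\lambda v_b(\gamma+\delta)+\mathbb E_q[u_b\mid\text{pilot}]\;q\cdot G_b.\tag{7}$$

The bracket in Eq. 6 thus has conditional mean $-\kappa\lambda v_b\delta$, whatever the pilot. This gives $\mathrm{CE}(q)\le K\kappa\lambda\delta/(1+\eta)\le\delta$, which is (a).

**Step 3: the pilot.** By Hoeffding's inequality, the pilot average is within $\kappa\lambda/2$ of $q$ in the sup norm, except with probability $2Ke^{-m\lambda^2/8}\le K/n$. Call such a pilot good. It gives $\|\hat q-q\|_\infty\le2\kappa\lambda$.

Active bins have $\hat q\cdot G_b=4\kappa\lambda v_b$. Inactive bins have $\hat q\cdot(a_b-w_b/K)\le4\kappa\lambda v_b$. For a good pilot, Lemma 3 therefore applies with $d_b=6\kappa\lambda v_b$, and every active bin has

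$$\bar z:=\mathbb E_q[z_i\mid\text{pilot}]\in[2\lambda,6\lambda].$$

The bracket in Eq. 6 then has absolute value at most $17\kappa\lambda v_b$. Summing over bins proves (c).

**Step 4: active bins are almost always fully used.** Fix a good pilot and an active bin. Consider the events

$$\max_{i\le m}\sum_{j\le i}\alpha_j(z_j-\bar z)\le\lambda,\qquad \min_{i\le m}\sum_{j\le i}(z_j-\bar z)\ge-\frac{m\lambda}4.\tag{8}$$

The martingale increments have conditional ranges of length at most $4/m$ and $2$, respectively. By the maximal Azuma–Hoeffding inequality, both events hold except with probability $e^{-m\lambda^2/8}+e^{-m\lambda^2/32}\le1/n$.

We claim that Eq. 8 forces $u_b=1$. Suppose that $u_b<1$. The first event gives $V_i\le2\lambda+6\lambda+\lambda=9\lambda$, so the indicator in $\alpha_i$ is always one. The third term in the minimum never binds, since that would give $u_b=1$. Hence

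$$\alpha_i=\lambda\min\{V_{i-1},\theta\},\qquad\theta=\frac2{m\lambda}.$$

Define $\psi(V)=\int_\theta^Vdy/\min\{y,\theta\}$, and write $D=\min\{V,\theta\}$. The quantity $\min\{V+Dy,\theta\}$ is at most $D(1+y)$ for $y\ge0$, and at least $D(1+y)$ for $-1<y\le0$. So, for $|x|\le1/9$,

$$\psi(V+Dx)-\psi(V)=\int_0^x\frac{D\,dy}{\min\{V+Dy,\theta\}}\ge\log(1+x)\ge x-x^2.$$

Also $\psi(V_0)\ge\log(V_0/\theta)=\log(16L(\gamma+\delta))\ge-L$. Apply the display with $x=\lambda z_j$ and use the second event in Eq. 8. For $i\ge m/2$,

$$\psi(V_i)\ge-L+i\lambda^2-\frac{m\lambda^2}4\ge7L>0.$$

Thus $V_i>\theta$ for all $i\ge m/2$, and the last $m/2$ stakes all equal $2/m$. They sum to one, contradicting $u_b<1$.

**Step 5: utility.** Fix a good pilot. Blind guesses contribute nonnegative utility. By Step 4 and Lemma 3, the expected utility of the main rule is at least

$$\sum_b\big(q\cdot(a_b-tw_b)\big)_+-6K\kappa\lambda-\frac1n.$$

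Replacing $q$ by $\hat q$ changes the sum by at most $2K\kappa\lambda$. The resulting sum is at least $F_t^s(\hat q)-1/n$, because the base rule is calibrated under $\hat q$ and its bins have width $1/n$. Lemma 1(c) gives $F_t^s(\hat q)\ge F_t^s(q)-2K\kappa\lambda$.

The other mixture components cost at most $\eta$, and bad pilots cost at most $2K/n$. Altogether,

$$U_t(q)\ge F_t^s(q)-10K\kappa\lambda-\eta-\frac{2K+2}n.$$

This proves (b). □

### D Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* If $c_q=1/K$ almost surely, then all the measures $q_kP_k$ coincide, contrary to (I). Hence $s^*>1/K$. Choose $s_n\in(1/K,s^*)$ increasing to $s^*$ so slowly that $\log(1/\gamma(s_n))=o(n)$. Theorem 2 with $\delta=0$, Lemma 1(c) and Theorem 1 give the convergence.

If $s^*=1$, the limit is $F_t$. If $s^*<1$, every perfectly calibrated procedure has $U_0(e_1)\le s^*<1=F_0(e_1)$. □

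*Gaussian classes.* For affinely independent means $\mu_k$, there are vectors $\xi_k$ with $\xi_k\cdot(\mu_k-\mu_j)>0$ for all $j\ne k$. Take $R$ to be a large constant times $\log n$. On the unit ball around $R\xi_k$, the densities satisfy $p_j\le p_k/(2Kn)$ for all $j\ne k$.

Given $q$, choose $k$ with $q_k\ge1/K$. On its ball, $c_q\ge1-1/(2n)$, and the ball has target probability $e^{-O(\log^2n)}$. This proves the bound on $\gamma(1-1/n)$. Theorem 2 and Lemma 1(c) give the stated rate.

*Proof of Proposition 1.* (a) By symmetry, the expected sum depends only on the label counts. Its average over independent labels drawn from $q$ is zero by Theorem 2(a). That average is a homogeneous polynomial of degree $n+1$ in $q$, and it vanishes on the simplex. Its coefficients therefore vanish. They are positive multiples of the expected sums.

(b) Put $\Delta=\sum_kq_k\|P_k'-P_k\|_1$. Changing the law of the test pair changes the left side of Eq. 6 by at most $\Delta$. The true target mean of $g$ is within $\kappa\Delta$ of $q$ in the sup norm, so Eq. 7 holds up to an error of $\kappa\Delta v_b$. Sum over the bins. □

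### E Proof of Theorem 3

Throughout this proof, implicit constants depend only on $K$ and $\kappa$, and $\|\cdot\|$ is the $\ell_1$ norm or its induced matrix norm. Put

$$L=\log(2nB/\delta),\qquad\rho=\sqrt{L/n}.$$

Return the blind guess unless $\rho\sqrt B\le c$, for a small constant $c=c(K,\kappa)$. When the blind guess is returned for this reason, both claims are immediate. Otherwise, split every sample into four parts of size $\lfloor n/4\rfloor$.

Define $a_b$ and $w_b$ as in Algorithm 1, using the given classifier and bins. Let $\mu=Tq$ be the target law of $h(X)$.

**Step 1: the pilot.** Use the first parts to compute empirical frequencies $\hat T,\hat\mu,\hat a_b,\hat w_b$. Return the blind guess unless $M=\hat T^{-1}$ exists and $\|M\|\le2K\kappa$. Let $\hat q$ be the Euclidean projection of $M\hat\mu$ onto the simplex. For a constant $A$ chosen below, put

$$v_b=\rho+\sum_k\sqrt{\hat w_{bk}},\qquad s_b=\frac{\hat q\cdot\hat a_b-A\rho v_b}{\hat q\cdot\hat w_b}.$$

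A bin is active if $s_b$ is defined and exceeds $1/K$. Put $G_b=a_b-s_bw_b$ for active bins. By Cauchy–Schwarz, $\sum_bv_b\le(K+1)\sqrt B$.

By Bernstein's inequality and a union bound, with probability at least $1-e^{-4L}$, every one of these empirical frequencies is within $O(\rho(\sqrt p+\rho))$ of its mean $p$. Call such a pilot good. It satisfies $\sqrt{w_{bk}}=O(v_b)$.

Suppose a good pilot passes the test on $M$. Then $R=I-MT$ has norm $O(\rho)\le1/4$. Hence $T$ is invertible, $\|M-T^{-1}\|=O(\rho)$, and $\|\hat q-q\|=O(\rho)$. Uniformly over $r\in[0,1]$,

$$\big|\hat q\cdot(\hat a_b-r\hat w_b)-q\cdot(a_b-rw_b)\big|=O(\rho v_b).\tag{9}$$

Until stated otherwise, condition on such a pilot.

**Step 2: a nearly unbiased inverse.** We use a Neumann series with independent factors, a standard device (see Agarwal et al., 2017). Let $J=\lceil2L\rceil$. For each $1\le j\le J$, divide the second source part into $j$ folds with at least $n/(8j)$ points per class. Let $T_{j1},\dots,T_{jj}$ be their empirical confusion matrices. Put $R_{ji}=I-MT_{ji}$ and

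$$\tilde M=\Big(I+\sum_{j=1}^JR_{j1}\cdots R_{jj}\Big)M.$$

The columns of $M$ sum to one and those of $R_{ji}$ sum to zero. So the columns of $\tilde M$ sum to one. Independence within each product gives

$$\mathbb E\tilde M=(I-R^{J+1})T^{-1}=T^{-1}+O(e^{-2L}).\tag{10}$$

By Hoeffding's inequality, $Z_{ji}=\sqrt{n/j}\,\|T_{ji}-T\|$ satisfies $\mathbb E\exp(Z_{ji}^2/C_K)\le2$ for a constant $C_K$. Markov's inequality and a union bound then give $\sum_iZ_{ji}^2=O(L)$ for all $j\le J$, except with probability $e^{-4L}$. On this event, the arithmetic–geometric mean inequality and Cauchy–Schwarz give

$$\prod_{i=1}^j\|R_{ji}\|\le\Big(\|R\|+\|M\|\sqrt{\textstyle\sum_iZ_{ji}^2/n}\Big)^j\le(O(\rho))^j.$$

Thus $\|\tilde M-M\|=O(\rho)$ on this event. Moreover, $\mathbb E\|R_{ji}\|^2=O(\rho^2)\le1/4$. Independence and Minkowski's inequality therefore give $\mathbb E\|\tilde M\|^2=O(1)$.

**Step 3: the output.** Compute $\tilde\mu$ from the second target part. Compute $\tilde a_b,\tilde w_b$ from the third source part, and an independent copy $\tilde M'$ of $\tilde M$ from the fourth. For active bins, put

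$$W_b=(\tilde M\tilde\mu)\cdot(\tilde a_b-s_b\tilde w_b).$$

By Step 2 and Bernstein's inequality, $|W_b-q\cdot G_b|=O(\rho v_b)$ for all active $b$, except with probability $O(e^{-4L})$. The constants here and in Eq. 9 do not depend on $A$. Choose $A$ to exceed their sum.

Put $\kappa'=3K\kappa$. Then the event

$$\mathcal F=\{\|\tilde M'\|\le\kappa',\ \ 0\le W_b\le2A\rho v_b\text{ for all active }b\}$$

fails with probability $O(e^{-4L})$. Outside $\mathcal F$, return the blind guess.

On $\mathcal F$, define the padding rule using $\kappa'$ and $\tilde M'e_{h(x)}$ in place of $\kappa$ and $g(x)$. Put $\beta'=(\kappa'-1)/(K\kappa'-1)$. Give weight $1$ to the rule of Lemma 3. For each active $b$, give weight $W_b/(s_b-\beta')$ to padding at level $s_b$. By Eq. 4, the padding weights sum to at most the deterministic number

$$\eta=4AK(K+1)\kappa'\rho\sqrt B.$$

Divide all weights by $1+\eta$ and give the remaining probability to the blind guess.

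**Step 4: calibration.** On $\mathcal F$, the target accuracy of the padding rule is

$$\tilde\beta=\sum_kq_k\frac{\kappa'-(\tilde M'T)_{kk}}{K\kappa'-1}.$$

Use this formula to define $\tilde\beta$ outside $\mathcal F$ as well, and put

$$\Gamma_b=q\cdot G_b+W_b\frac{\tilde\beta-s_b}{s_b-\beta'}.$$

Then

$$\mathbb E_q[(H-\hat S)\phi(\hat S)\mid\text{data}]=\frac{\mathbf 1_{\mathcal F}}{1+\eta}\sum_{b\text{ active}}\phi(s_b)\Gamma_b.$$

Given the pilot, $W_b$ and $\tilde\beta$ are independent and have bounded second moments. By Eq. 10, their means are within $O(e^{-2L})$ of $q\cdot G_b$ and $\beta'$, respectively. Since $s_b-\beta'\ge1/(2K\kappa')$, we get $\mathbb E\Gamma_b=O(e^{-2L})$ and $\mathbb E\Gamma_b^2=O(1)$. Cauchy–Schwarz gives

$$|\mathbb E[\Gamma_b\mathbf 1_{\mathcal F}]|\le|\mathbb E\Gamma_b|+\sqrt{\mathbb E\Gamma_b^2\;\mathbb P(\mathcal F^c)}=O(e^{-2L}).$$

Now remove the conditioning. Pilots that fail the test on $M$ contribute zero, and bad pilots contribute at most $e^{-4L}$. Hence

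$$\mathrm{CE}(q)=O(Be^{-2L})=O(\delta/n^2).$$

For small $c$, the condition $\rho\sqrt B\le c$ makes $n$ large enough that this is at most $\delta$. No assumption on the $P_k$ was used, so (a) holds.

**Step 5: utility.** Under the assumption of (b), $\|T^{-1}\|\le K\kappa$, so every good pilot passes the test on $M$. By Eq. 9, Lemma 3 applies with $d_b=2A\rho v_b$. Its benchmark is

$$\sum_b\big(q\cdot(a_b-tw_b)\big)_+=\mathbb E_q(\bar c_q(X)-t)_+.$$

The total loss is at most $2A(K+1)\rho\sqrt B+\eta+O(e^{-4L})=O(\rho\sqrt B)$. This proves (b). □

### F Proofs of Theorems 4 and 5

Both proofs use the following example. Let $Z\in\{1,2\}$ have $P_1(Z=1)=0.9$ and $P_2(Z=2)=0.5$. The classifier $h=Z$ has accuracy $0.5+0.4q_1$. The entries of its inverse confusion matrix have absolute value at most $9/4$. At $q^\circ=(5/8,3/8)$, its accuracy given either value of $Z$ is $3/4$.

*Proof of Theorem 4.* Put $t=3/4+\varepsilon$ and $\mathcal A=\{\hat S>t\}$. We compare two instances, numbered 0 and 1. Suppose that $F_{3/4}\le2\gamma$ in instance 0, and that the benchmark utility at $t$ is at least $3\varepsilon$ in instance 1.

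In instance 0, Eqs. 1 and 2 give

$$\varepsilon\,\mathbb P_0(\mathcal A)\le\mathbb E_0[(\hat S-H)\mathbf 1_{\mathcal A}]+\mathbb E_0[(H-\tfrac34)\mathbf 1_{\mathcal A}]\le\delta+2\gamma.$$

In instance 1, $\mathbb P_1(\mathcal A)\ge U_t\ge2\varepsilon$. Let $\chi^2$ be the chi-square divergence of instance 1 from instance 0, for the data together with the test input. Cauchy–Schwarz gives $\mathbb P_1(\mathcal A)^2\le(1+\chi^2)\mathbb P_0(\mathcal A)$. Therefore

$$\varepsilon^3\le(1+\chi^2)(\gamma+\delta).\tag{11}$$

(a) Let the input consist of $Z$ and a second coordinate. Independently of $(Y,Z)$, this coordinate reveals $Y$ with probability $8\gamma$ and is otherwise blank. Then $F_{7/8}(q)\ge\gamma$ for all $q$, with equality at $q^\circ$. Also $F_{3/4}(q^\circ)=2\gamma$, and $g=T^{-1}e_Z$ satisfies Eq. 3.

Let instance 0 have prior $q^\circ$, and let instance 1 have $q_1=5/8+10\varepsilon$. In instance 1, the rule $(Z,\,3/4+4\varepsilon)$ is calibrated and its confidence is at most $7/8$. Lemma 1(a) gives $F_t^{7/8}\ge3\varepsilon$.

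One labeled target point has chi-square divergence $100\varepsilon^2\cdot64/15\le427\varepsilon^2$. Thus $1+\chi^2\le e^{427(n+1)\varepsilon^2}$, and Eq. 11 proves (a).

(b) For the bound on $n$, use the same instances with $\gamma=0$ and $h=Z$. The one-bin benchmark in instance 1 is $3\varepsilon$, and the source data have the same law in both instances.

For the bound on $N$, take $q=(1/2,1/2)$. Let $P_k(Z=k)$, for both $k$, equal $3/4$ in instance 0 and $3/4+4\varepsilon$ in instance 1. Both inverse confusion matrices obey the bound $\kappa$, and the two suppositions hold with $\gamma=0$. Target inputs have the same law in both instances. Each of the $2N$ source points has chi-square divergence $256\varepsilon^2/3$. Hence $1+\chi^2\le e^{171N\varepsilon^2}$, and Eq. 11 completes the proof. □

*Proof of Theorem 5.* By (S), an event determined by the data and the output has probability one under every $q$ if it does under some $q$.

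(a) At $q=e_k$, the requirement says $\hat S=\mathbf 1\{\hat Y=k\}$ almost surely. These equalities cannot hold for all $k$ at once.

(b) Almost surely, the returned rule is calibrated under both $e_1$ and $e_2$. Fix such a rule, and let $\mathcal A=\{\hat Y=1,\ \hat S\ge3/4\}$. Calibration under $e_2$ gives $P_2(\mathcal A)\le1/4$. Since $P_2\ll P_1$, there is $\zeta>0$, independent of the rule, such that $P_1(\mathcal A^c)\ge5\zeta$.

Calibration under $e_1$ gives $U_0(e_1)=P_1(\hat Y=1)=E_1\hat S$. By a union bound and Markov's inequality, $P_1(\mathcal A^c)\le5(1-U_0(e_1))$. Hence $U_0(e_1)\le1-\zeta$, whereas $F_0(e_1)=1$. Average over the data.

(c) Take $X=Z$ in the example and keep $\hat Y=Z$. Under $q^\circ$, the probability of a correct prediction is $3/4$ given everything the procedure observes. Perfect calibration forces $\hat S=3/4$ almost surely under $q^\circ$, and hence under every $q$. But the accuracy $0.5+0.4q_1$ differs from $3/4$ whenever $q\ne q^\circ$. □
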